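\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Federated Learning with Dual-Side Low-Rank Compression:\\ A Tight Dimension-Free Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) can save bandwidth by exchanging only rank-$r$ factors on the uplink and the downlink. The convergence bound of FedDLR, a method of this kind, has an error floor. Later bounds without a floor slow down as the weight matrix grows. We propose federated learning with Krylov low-rank compression (FedKLR), which has neither drawback. For a smooth non-convex loss with arbitrarily heterogeneous data, it drives the energy of the $r$ principal components of the gradient to zero at the rate
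$O\big(\frac{\log H}{H\log\log H}+\frac{1}{\sqrt{KT}}\big)$,
whatever the size of the matrix. Here $H$ is the number of rounds, $K$ the number of clients and $T$ the number of mini-batches per client. For large matrices we prove a matching lower bound, including the factor $\log H/\log\log H$, for all randomized protocols whose uploads are gradient--vector products at models chosen by the server. A variant keeps the model itself low-rank at the cost of a factor $\log\log H$.
\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, clients train a shared model without giving away their data. They pay for this in traffic, since every round moves objects as large as the model in both directions. The weights of a neural network are arranged in matrices, so a natural remedy is to send low-rank factors. For an $m\times n$ matrix, this lowers the cost of a message from $mn$ to $r(m+n)$ numbers. Throughout, $d=\min\{m,n\}$.

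Qiao \textit{et al.} \cite{qiao} proposed FedDLR, in which the clients and the server truncate the singular value decomposition (SVD) of the model so as to keep a fraction $e$ of its energy. Their main theorem assumes bounded gradients and bounded weights, and its bound contains a term proportional to $1-e^2$ that does not decay. The guarantee for FeDLRT \cite{fedlrt} also has a truncation floor. Another line of work compresses the updates. PowerSGD \cite{powersgd} uses one power iteration per step. Xie \textit{et al.} \cite{powerplus} showed that it can fail to converge, and repaired it by periodically resetting the subspace. Convergence has also been proved for greedy \cite{greedy} and random \cite{fedslop} subspaces, and for general contractive compressors on both links \cite{ef21,neolithic}. However, these analyses rest on the fact that rank $r$ retains a fraction $r/d$ of the energy of any matrix. Even NEOLITHIC \cite{neolithic}, which is nearly optimal for contractive compressors, then has an error term of order $d/(rH)$ after $H$ rounds. Its guaranteed total traffic is therefore no smaller than without compression. One can instead run many power iterations across the network in each step, as in distributed Frank--Wolfe methods \cite{dfw}. Standard bounds then charge each step a number of rounds logarithmic in the dimension \cite{musco} or, for the top singular vector, in the stable rank \cite{tropp}. These results leave open how many rounds are necessary, and in particular whether warm starts can spread this charge over the whole training run.

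In this paper, we propose federated learning with Krylov low-rank compression (FedKLR), and answer this question for protocols based on gradient--vector products. We measure stationarity by the energy of the $r$ principal components of the gradient. Theorem~\ref{th:upper} shows that FedKLR has no error floor and a linear speedup in the number of clients, with no bound on the gradients, weights or heterogeneity. Compression multiplies the number of rounds by only $O(\log H/\log\log H)$, however large the matrix is. Theorem~\ref{th:lower} shows that this factor cannot be avoided, even with exact gradients and a free downlink. Theorem~\ref{th:rank} extends the upper bound to models of prescribed rank.

We build on several known tools. The compressor is randomized block Krylov iteration \cite{musco} without the final truncation. Its analysis uses the mechanism behind the superlinear convergence of conjugate gradients \cite{winther}. The lower bound takes hidden directions and a soft projection from Carmon \textit{et al.} \cite{carmon}. It takes spiked random matrices and a determinant potential from Simchowitz \textit{et al.} \cite{simchowitz}, who bounded the query complexity of a single eigenspace computation. A sequence of matrix problems is also embedded in one objective in \cite{wu}, for gradient and Hessian queries. The difficulty specific to our setting is that the noise which hides the principal components of a gradient is itself a descent direction.

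Section~\ref{sec:model} describes the system and the algorithm, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:compare} compares them with earlier guarantees, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{System Model and Algorithm}\label{sec:model}
This section fixes the communication model and then describes FedKLR.

\subsection{Federated Learning System}
There are $K$ clients. Starting from a common point $\w_0$, they minimize
\[
f(\w)=\frac1K\sum_{k=1}^K f^k(\w),\qquad \w\in\R^{m\times n}.
\]
Fix $1\le r\le d$. In one \emph{round}, the server broadcasts at most $r$ vectors of length $m$ and $r$ vectors of length $n$, and each client uploads at most as many. This is the cost of a FedDLR round at rank $r$. Training may use $H\ge1$ rounds, and each client may process $T\ge H$ mini-batches of size $b$.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The energy of the $r$ principal components of a matrix $G$ is
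\[
\|G\|_{(r)}^2=\sum_{i\le r}\sigma_i(G)^2 .
\]
The function $\|\cdot\|_{(r)}$ is a norm. It satisfies $\frac rd\|G\|^2\le\|G\|_{(r)}^2\le\|G\|^2$, and $|\ip{G}{\z}|\le\|G\|_{(r)}\|\z\|$ whenever $\Rank(\z)\le r$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set
\[
\ell(x)=\frac{\log(x+16)}{\log\log(x+16)}.
\]

\subsection{Proposed FedKLR}
Suppose that client $k$ holds a matrix $G^k$, and let $G=\frac1K\sum_kG^k$. The server obtains $Gv$ by broadcasting $v$ and averaging the replies $G^kv$, and it obtains $G^\top u$ in the same way. These products are exact, however much the clients differ.

The routine $\mathrm{Krylov}(G,q)$ draws a standard Gaussian matrix $\Omega\in\R^{m\times3r}$ and multiplies it alternately by $G^\top$ and $G$, $q+1$ times each. This takes $6(q+1)$ rounds and reveals the action of $G$ on
\[
\mathcal K=\operatorname{range}\big[G^\top\Omega,\ (G^\top G)G^\top\Omega,\ \dots,\ (G^\top G)^qG^\top\Omega\big].
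\]
The routine returns $GP$, where $P$ is the orthogonal projector onto $\mathcal K$. Since $\Rank(GP)\le3r(q+1)$, its factors can be broadcast in $3(q+1)$ further rounds. Algorithm~\ref{alg} repeats this for $M$ phases of $9(q+1)$ rounds each.

\begin{algorithm}[h]
\For{$t=0,\dots,M-1$}{
\textbf{Clients:} average $\lfloor T/M\rfloor$ fresh mini-batch gradients at $\w_t$ into $G_t^k$\;
\textbf{Server and clients:} $\hat G_t\gets\mathrm{Krylov}(G_t,q)$, where $G_t=\frac1K\sum_kG^k_t$\;
\textbf{Server:} broadcast the factors of $\z_t=-\hat G_t/(2L)$\;
\textbf{All:} $\w_{t+1}\gets\w_t+\z_t$\;
}
Output $\hat\w$ uniformly from $\w_0,\dots,\w_{M-1}$ (output $\w_0$ if $M=0$)\;
\caption{Federated Learning with Krylov Low-Rank Compression (FedKLR)}
\label{alg}
\end{algorithm}

\emph{Remark 1:} In contrast to FedDLR, the clients spend their local computation on a larger batch and do not move the model locally. The depth $q$ will in general be too small to locate the principal components of $G_t$. We will show that when $\mathcal K$ misses them, it collects a comparable amount of energy from the smaller components. This is why the update uses the whole Krylov space.

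\section{Theoretical Analysis}\label{sec:theory}
We first bound the error of FedKLR. We then show that its number of rounds is optimal, and finally treat models of bounded rank.

\subsection{Convergence Analysis}
We use two assumptions. Neither restricts the differences between the local losses.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of the global loss $f$ is $L$-Lipschitz in the Frobenius norm, and $f(\w_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
Samples are independent. At every $\w$, a single-sample gradient at client $k$ has mean $\nabla f^k(\w)$ and mean squared error at most $\delta^2$.
\end{assumption}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Let $q$ be the least positive integer with $(2q)^q\ge2\min\{H,d/r\}$, and let
\[
M=\Big\lfloor\min\Big\{\frac{H}{9(q+1)},\ \frac{\sqrt{L\Delta bKT}}{\delta}\Big\}\Big\rfloor,
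\]
where the second entry is $+\infty$ if $\delta=0$. Then FedKLR uses at most $H$ rounds and $T$ mini-batches per client, and
\begin{equation}\label{eq:main}
\E\|\nabla f(\hat\w)\|_{(r)}^2\le C\left(\frac{L\Delta}{H}\,\ell\big(\min\{H,d/r\}\big)+\sqrt{\frac{L\Delta\delta^2}{bKT}}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

The second term in \eqref{eq:main} is the statistical error of uncompressed stochastic gradient descent (SGD) on all $bKT$ samples. The first is the error of $H$ uncompressed gradient steps, multiplied by at most $\ell(H)$.

\emph{Remark 2:} Theorem~\ref{th:upper} also controls the full gradient.
\begin{itemize}
\item Since $\|G\|^2\le\frac dr\|G\|^2_{(r)}$, we have $\E\|\nabla f(\hat\w)\|^2\to0$ as $H\to\infty$, even for $r=1$.
\item Suppose that the global gradients at the iterates meet the energy criterion of \cite{qiao} at rank $r$, that is, $\|\nabla f(\w_t)\|_{(r)}^2\ge e\|\nabla f(\w_t)\|^2$. Then \eqref{eq:main} holds for the Frobenius norm with $C/e$ in place of $C$. The threshold $e$ now scales the rate and creates no floor.
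\item For $r\le s\le d$, a rank-$s$ round can be split into $\lceil s/r\rceil$ rank-$r$ rounds. Running FedKLR at rank $s$ then bounds $\E\|\nabla f(\hat\w)\|^2_{(s)}$ as in \eqref{eq:main}, with first term $\frac sr\frac{L\Delta}{H}\ell(\min\{H,d/s\})$. At $s=d$ the method is mini-batch SGD, and we recover the known Frobenius rate with first term $\frac dr\frac{L\Delta}H$.
\end{itemize}

\subsection{Communication Overhead}
A \emph{product protocol} works as follows. In each round, the server names a model $\w$ and matrices $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$. Client $k$ returns $G^kV$ and $(G^k)^\top U$, where $G^k$ is an average of new or stored stochastic gradients of $f^k$ at $\w$. The server's choices and its output $\hat\w$ are arbitrary randomized measurable functions of the past replies. Naming a model is free, whatever its rank. This class contains FedKLR, and it allows warm starts, server momentum and differences of gradients at different models.

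\begin{theorem}\label{th:lower}
Let $L,\Delta>0$, let $r,H,K\ge1$, and let $m,n\ge C(rH+H^3)$. For every product protocol with $H$ rounds there is a loss $f$ satisfying Assumption~\ref{as:smooth} such that, when all clients hold $f$ and compute exact gradients,
\[
\E\|\nabla f(\hat\w)\|_{(r)}^2\ge c\,\frac{L\Delta}{H}\,\ell(H).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The second term of \eqref{eq:main} is already known to be necessary. Arjevani \textit{et al.} \cite{arjevani} proved that, under Assumptions~\ref{as:smooth} and~\ref{as:var}, in sufficiently high dimension and for $\epsilon^2\le cL\Delta$, every randomized algorithm needs $cL\Delta\delta^2/\epsilon^4$ stochastic gradients in the worst case to reach $\E\|\nabla f\|\le\epsilon$. If their function is placed in one column of $\w$, then $\|\nabla f\|_{(r)}=\|\nabla f\|$. Hence, for sufficiently large $m,n$ and for $bKT\ge\delta^2/(L\Delta)$, the minimax error of product protocols is
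\[
\Theta\left(\frac{L\Delta}{H}\,\ell(H)+\sqrt{\frac{L\Delta\delta^2}{bKT}}\right).
\]
In particular, with enough samples, error $\epsilon^2\le cL\Delta$ takes $\Theta(\kappa\,\ell(\kappa))$ rounds, where $\kappa=L\Delta/\epsilon^2$.

\emph{Remark 3:} Theorem~\ref{th:lower} concerns the form of the uploads and is not a bound on bits. It does not cover clients that use local model updates, error buffers or other encoders.

\subsection{Compact Models}
FedDLR also returns a low-rank model, which makes inference cheaper. To keep this benefit, fix a budget $\bar r\ge\max\{1,\Rank(\w_0)\}$. The gradient need not vanish at any model of rank at most $\bar r$, so we use the gap
\[
\mathcal G(\w)=\max\big\{-32L\ip{\nabla f(\w)}{\z}-256L^2\|\z\|^2:\ \Rank(\z)\le r,\ \Rank(\w+\z)\le\bar r\big\}.
\]
It equals $\|\nabla f(\w)\|^2_{(r)}$ when $\Rank(\w)\le\bar r-r$. Testing rank-one directions shows that $\mathcal G(\w)=0$ forces $\w^\top\nabla f(\w)=0$ and $\nabla f(\w)\w^\top=0$, and also $\nabla f(\w)=0$ if $\Rank(\w)<\bar r$. This is Bouligand stationarity for the rank constraint.

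We modify each phase so that it compares several candidate steps, in the spirit of the rank reduction in \cite{olikier}. Let $\Pi_U$ and $\Pi_V$ project onto the column and row spaces of $\w=\w_t$. Split $G=G_t$ into
\[
G_{\mathrm a}=\Pi_UG,\qquad G_{\mathrm b}=(I-\Pi_U)G\Pi_V,\qquad G_{\mathrm c}=(I-\Pi_U)G(I-\Pi_V).
\]
The server applies the projectors itself and runs $\mathrm{Krylov}$ on each part, obtaining $\hat G_{\mathrm a},\hat G_{\mathrm b},\hat G_{\mathrm c}$. Let $[\cdot]_i$ be the rank-$i$ truncated SVD. Let $\w^{(i)}$ be the sum of the SVD terms of $\w$ with indices $\bar r-i+1,\dots,\bar r$, some of which may be zero. The candidates are
\[
-\frac{\hat G_{\mathrm a}}{2L},\qquad-\frac{\hat G_{\mathrm b}}{2L},\qquad-\frac{[\hat G_{\mathrm c}]_i}{2L}-\w^{(i)}\quad(0\le i\le\min\{r,\bar r\}).
\]
The server broadcasts the candidate $\z$ with the largest \emph{gain}
\begin{equation}\label{eq:gain}
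\psi(\z)=-4L\ip{G}{\z}-4L^2\|\z\|^2 .
\end{equation}
One extra round supplies the numbers $\ip{G}{\w^{(i)}}$, so a phase takes at most $22(q+1)$ rounds.

\begin{theorem}\label{th:rank}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Run this variant with the least $q\ge1$ such that $4^q\ge H$, and with $22$ in place of $9$ in the definition of $M$. Then every iterate has rank at most $\bar r$, and
\[
\E\,\mathcal G(\hat\w)\le C\left(\frac{L\Delta\log(H+1)}{H}+\sqrt{\frac{L\Delta\delta^2}{bKT}}\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rank}.
\end{proof}

\section{Comparison}\label{sec:compare}
Our comparison is analytical; we report no experiments. Table~\ref{tab} lists the terms through which compression enters each guarantee. The first two are bounds on the Frobenius norm, and hence on $\|\cdot\|_{(r)}$. Our gain over the second is in the norm $\|\cdot\|_{(r)}$, and in the Frobenius norm under the energy criterion of Remark~2. We do not improve the factor $d/r$ for the Frobenius norm in the worst case.

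\begin{table}[h]
\caption{Compression Terms in the Convergence Bounds.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|l|}
\hline
Method & Term & Conditions\\ \hline
FedDLR, as stated in \cite{qiao} & $4(1-e^2)L^2G_2^2H/T$ & bounded gradients, weight norms at most $G_2$\\ \hline
NEOLITHIC \cite{neolithic} with rank-$r$ SVD & $\tilde O\big(\frac dr\cdot\frac{L\Delta}{H}\big)$ & bounded heterogeneity\\ \hline
FedKLR (Theorem~\ref{th:upper}) & $O\big(\ell(\min\{H,d/r\})\frac{L\Delta}{H}\big)$ & Assumptions~\ref{as:smooth} and~\ref{as:var} only\\ \hline
Lower bound (Theorem~\ref{th:lower}) & $\Omega\big(\ell(H)\frac{L\Delta}{H}\big)$ & product protocols, large $m,n$\\ \hline
\end{tabular}
\end{table}

A sharper analysis of FedDLR itself could not remove its floor. Take $K=1$, exact gradients and $\w_0=\operatorname{diag}(1,0)$. Let $f(\w)=\frac L2\|\w-I_2\|^2$ for $\|\w-I_2\|\le1$, and $f(\w)=L(\|\w-I_2\|-\frac12)$ otherwise. Use $R$ local steps of size $\eta$, with $\eta LR\le\sqrt{1-e}$. They produce $\operatorname{diag}(1,a)$ with $0\le a\le\eta LR$. Since $e(1+a^2)\le1$, truncation restores $\w_0$. Thus $\|\nabla f\|\ge L(1-\eta LR)$ at every iteration.

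The example also shows that the floor can exceed the one stated in \cite[Theorem~1]{qiao}. Take $e=0.99$, $G_2^2=2$ and $\eta=1/(L\sqrt T)$, and let $T\to\infty$. The left side of that inequality tends to $L^2/4$, while the right side tends to $8(1-e^2)L^2/R<0.16L^2$. None of our proofs uses that theorem.

\section{Conclusion}\label{sec:con}
Rank-$r$ messages on both links suffice for convergence without an error floor, at a rate that does not depend on the matrix size when stationarity is measured on the $r$ principal components. Among product protocols and for large matrices, compression costs a factor of exactly the order $\log H/\log\log H$. We leave open whether the extra factor $\log\log H$ in Theorem~\ref{th:rank} is needed, and what other kinds of uploads can achieve.

\appendix

\subsection{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

\begin{lemma}\label{le:krylov}
For every fixed $G$ and every $q\ge1$, the output of $\mathrm{Krylov}(G,q)$ satisfies
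\[
\|G\|_{(r)}^2\le42\,\E\|GP\|^2+2(2q)^{-q}\|G\|^2 .
\]
The last term can be dropped if $(2q)^q\ge2d/r$.
\end{lemma}

\begin{proof}
Write the SVD as $G=\sum_j\sqrt{\lambda_j}\,u_jv_j^\top$ with $\lambda_1\ge\lambda_2\ge\dots>0$. Put
\[
\gamma_j=\E\|Pv_j\|^2,\qquad\mathcal E=\E\|GP\|^2=\sum_j\lambda_j\gamma_j .
\]
Let $\mu$ be the measure that places mass $\lambda_j$ at the point $\lambda_j$ for each $j>r$, and let $\|p\|_\mu^2=\int p^2\,d\mu$. The vectors $g_j=\Omega^\top u_j$ are independent standard Gaussians in $\R^{3r}$. For every polynomial $p$ of degree at most $q$ and every $z\in\R^{3r}$,
\begin{equation}\label{eq:member}
x=\sum_jc_j\ip{g_j}{z}v_j\in\mathcal K,\qquad c_j=\sqrt{\lambda_j}\,p(\lambda_j).
\end{equation}

Fix $i$. As a function of $\{g_j:j\le r,\ j\ne i\}$, choose an $r$-dimensional subspace orthogonal to these vectors. Let $z$ be the projection of $g_i$ onto it. Then $\ip{g_i}{z}=\|z\|^2\sim\chi_r^2$, so
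\[
\E\ip{x}{v_i}=rc_i,\qquad\E\|x\|^2\le r(r+2)c_i^2+r\|p\|_\mu^2 .
\]
Since $\ip{x}{v_i}=\ip{x}{Pv_i}$, the Cauchy--Schwarz inequality gives $rc_i^2\le\gamma_i(3rc_i^2+\|p\|_\mu^2)$. Call $i$ \emph{found} if $\gamma_i\ge1/6$, and \emph{missed} otherwise. Every missed $i$ satisfies
\begin{equation}\label{eq:missed}
r\lambda_i\,p(\lambda_i)^2\le2\gamma_i\|p\|_\mu^2\qquad\text{for all }p\text{ of degree at most }q.
\end{equation}

The found eigenvalues sum to at most $6\mathcal E$, so we may assume that some index is missed. Rescale $G$ so that the largest missed eigenvalue is $1$. Then
\begin{equation}\label{eq:split}
\|G\|_{(r)}^2\le6\mathcal E+r .
\end{equation}
If $r\le36\mathcal E$ we are done, so assume $\mathcal E<r/36$. Fewer than $r$ eigenvalues then exceed $1$, so $\mu$ is supported on $[0,1]$. Also, \eqref{eq:missed} gives $\|p\|^2_\mu\ge3r\,p(1)^2$.

Let $p_0=1,p_1,\dots$ be the monic orthogonal polynomials of $\mu$, and let $\alpha_l=\int\lambda\,p_l(\lambda)^2d\mu/\|p_l\|_\mu^2$. The polynomial $p_j$ is defined as long as its predecessors have positive norm. Its roots are the eigenvalues of multiplication by $\lambda$, compressed to the polynomials of degree less than $j$. They therefore lie in $[0,1]$ and sum to $\sum_{l<j}\alpha_l$. Hence
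\[
|p_j|\le1\text{ on }[0,1],\qquad p_j(1)\ge1-\sum_{l<j}\alpha_l .
\]
Since $p_{l+1}$ has the least norm among monic polynomials of its degree,
\begin{equation}\label{eq:decay}
\|p_{l+1}\|^2_\mu\le\|\lambda p_l\|_\mu^2\le\alpha_l\|p_l\|_\mu^2 .
\end{equation}

We show by induction that $\sum_{l<j}\alpha_l\le1/2$ for all $j\le q$. This is trivial for $j=0$. When it holds for $j$, we get $\|p_j\|_\mu^2\ge3r/4>0$, and \eqref{eq:decay} gives $\|p_l\|_\mu^2\ge2^{j-l}\cdot3r/4$ for $l\le j$. Now
\[
\sum_{l\le j}\alpha_l=\sum_{i>r}\lambda_i^2\sum_{l\le j}\frac{p_l(\lambda_i)^2}{\|p_l\|_\mu^2}.
\]
The found indices contribute at most $6\mathcal E\sum_{l\le j}\|p_l\|_\mu^{-2}\le\frac r6\cdot\frac8{3r}=\frac49$. The inner sum equals the maximum of $p(\lambda_i)^2/\|p\|_\mu^2$ over nonzero $p$ of degree at most $j$. By \eqref{eq:missed}, the missed indices thus contribute at most $\sum_i2\lambda_i\gamma_i/r\le\frac1{18}$. The total is at most $1/2$, which closes the induction.

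By \eqref{eq:decay} and the arithmetic--geometric mean inequality,
\[
\frac{3r}4\le\|p_q\|_\mu^2\le\mu([0,1])\prod_{l<q}\alpha_l\le(2q)^{-q}\min\{\|G\|^2,d\}.
\]
This is impossible if $(2q)^q\ge2d/r$. Otherwise, substitute the resulting bound on $r$ into \eqref{eq:split}.
\end{proof}

We now prove the theorem. Assumption~\ref{as:smooth} implies $\|\nabla f\|^2\le2L(f-\inf f)$, and the choice of $q$ gives $q+1\le C\ell(\min\{H,d/r\})$. If $M=0$, the bracket in \eqref{eq:main} is at least $cL\Delta$, and the claim follows from $\|\nabla f(\w_0)\|^2\le2L\Delta$.

Let $M\ge1$ and $\xi_t=G_t-\nabla f(\w_t)$. Given $\w_t$, this error is centered, and $\E\|\xi_t\|^2\le\varsigma^2:=2\delta^2M/(bKT)$. Let $\psi_t$ be the gain \eqref{eq:gain} of $\z_t$ with $G=G_t$. Here $\psi_t=\|\hat G_t\|^2\ge0$. Smoothness and Young's inequality give
\[
f(\w_{t+1})\le f(\w_t)-\frac{\psi_t}{4L}+\frac{\|\xi_t\|^2}{2L}.
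\]
Put $\Delta'=\Delta+M\varsigma^2/(2L)$. Summing gives $\E f(\w_t)-\inf f\le\Delta'$, and
\begin{equation}\label{eq:budget}
\sum_{t<M}\E\psi_t\le4L\Delta',\qquad\E\|G_t\|^2\le2L\Delta'+\varsigma^2\le4L\Delta'.
\end{equation}
Apply Lemma~\ref{le:krylov} conditionally on $G_t$. Its last term is either absent or at most $\|G_t\|^2/H$. As $M\le H$, we get $\frac1M\sum_t\E\|G_t\|_{(r)}^2\le172L\Delta'/M$. Finally, $\|\nabla f(\w_t)\|_{(r)}^2\le2\|G_t\|^2_{(r)}+2\|\xi_t\|^2$, so
\[
\E\|\nabla f(\hat\w)\|_{(r)}^2\le\frac{344L\Delta}{M}+\frac{348\,\delta^2M}{bKT}.
\]
The choice of $M$ yields \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Auxiliary notation in this proof is local to it. Let $N$ be an integer larger than a sufficiently large absolute constant $N_0$, and set
\[
\tau=rN^8,\qquad D=N\tau,\qquad\theta=\frac1{\log N},\qquad n_0=\lfloor10^{-6}N^8\ell(N)\rfloor,\qquad q_0=3rn_0 .
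\]
Then $\tau\le q_0\le\tau/(30\theta)$. We build a loss with $N$ stages. Each stage lowers the loss by about $\tau$ and takes $n_0$ rounds, because it requires finding a planted matrix of rank $\tau$.

\medskip
\noindent\emph{Step 1: A single planted matrix.}
Let $X,Y\in\R^{D\times\tau}$ and $Z\in\R^{D\times D}$ be independent standard Gaussian matrices. Put
\[
S=XY^\top/D,\qquad B=\theta Z/\sqrt D,\qquad A=S+B .
\]
We use two standard facts. First, for $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2\exp(-t^2/2)$ \cite{davidson}. Second, $\PP(\chi_a^2>4a)\le\exp(-a/2)$.

Call the triple \emph{regular} if the singular values of $X/\sqrt D$ and $Y/\sqrt D$ lie in $[0.96,1.04]$ and $\|B\|_2\le0.1$. This fails with probability at most $C\exp(-cD)$. For a regular triple, $S$ has $\tau$ nonzero singular values, all in $[0.9,1.1]$.

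Let $\mathbb B=\{W\in\R^{D\times D}:\|W\|_2\le2\}$. Call $W$ \emph{tame} if its Frobenius distance to $\mathbb B$ is at most $\sqrt\tau$. A tame $W$ satisfies $\|W\|_{(j)}\le2\sqrt j+\sqrt\tau$ for every $j$.

\begin{lemma}\label{le:plant}
Consider a randomized procedure that makes at most $q$ adaptive queries, each of the form $Av$, $A^\top u$ or $\ip{A}{Q}$, and then outputs $W$.
\begin{enumerate}
\item[(a)] If $q\ge\tau$, then $\PP(W\text{ is tame and }|\ip BW|>15\theta q)\le\exp(-N)$, even if the procedure knows $X$ and $Y$.
\item[(b)] If $q=q_0$, then $\PP(W\text{ is tame and }\ip SW>\tau/4)\le\exp(-N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the randomness of the procedure. By Gram--Schmidt, and after dropping redundant queries, we may take the right query vectors $v$ to be orthonormal, and likewise the left query vectors $u$. Query $t$ reveals the projection of $A$ onto a space of matrices $\mathcal M_t$. This space is $\{av^\top:a\in\R^D\}$, $\{ua^\top:a\in\R^D\}$ or the span of $Q$. Let $\mathcal N_t$ be the orthogonal complement of $\sum_{l<t}\mathcal M_l$ in $\sum_{l\le t}\mathcal M_l$. The new information in query $t$ is the projection of $A$ onto $\mathcal N_t$. By induction, given $X$, $Y$ and the earlier answers, $Z$ is standard Gaussian on $(\sum_{l<t}\mathcal M_l)^\perp$.

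Split $\mathcal N_t=\mathcal N_t'\oplus\mathcal N_t''$ orthogonally, where $\mathcal N'_t=\mathcal N_t\cap\mathcal M_t$ for a product query and $\mathcal N_t'=\{0\}$ for a scalar query. For $av^\top$ to be orthogonal to an earlier $\mathcal M_l$, the vector $a$ must satisfy at most one linear constraint. The same holds for $ua^\top$. A product query thus has $\dim\mathcal N_t'\ge D-q$ and $\dim\mathcal N_t\le D$. Hence $\dim\mathcal N''_t\le q$ for every query.

\emph{(a)} Write $Z=Z'+Z''+Z'''$, projecting onto $\bigoplus_t\mathcal N_t'$, onto $\bigoplus_t\mathcal N_t''$ and onto the rest. Then $\Rank(Z')\le q$. The variables $\|Z'\|^2$ and $\|Z''\|^2$ are stochastically dominated by $\chi^2_{qD}$ and $\chi^2_{q^2}$. Given $X$, $Y$ and all answers, $\ip{Z'''}{W}$ is a centered Gaussian with variance at most $\|W\|^2$. So, outside an event of probability at most $\exp(-N)$, a tame output satisfies
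\[
|\ip ZW|\le2\sqrt{qD}\,\|W\|_{(q)}+2q\|W\|+q\|W\|\le15q\sqrt D .
\]

\emph{(b)} We first pass to an experiment with fresh noise. For a right query $v$, reveal $\gamma_t=Y^\top v/\sqrt D$ and then $Sv+\theta\zeta/\sqrt D$, where $\zeta$ is a fresh standard Gaussian vector. For a left query $u$, reveal $\gamma_t=X^\top u/\sqrt D$ and then $S^\top u+\theta\zeta/\sqrt D$. For every query, and each $Q$ in an orthonormal basis of $\mathcal N_t''$, also reveal $o_Q=\ip SQ+\theta\zeta_Q/\sqrt D$ with a fresh standard Gaussian $\zeta_Q$. A noisy product can be viewed as an element of $\mathcal M_t$. Its projection onto $\mathcal N_t'$, plus $\sum_Qo_QQ$, has the conditional law of the projection of $A$ onto $\mathcal N_t$. The procedure can therefore be run in this experiment without changing the joint law of $(X,Y,W)$. We keep the symbol $\PP$ for this experiment.

Let $O_R$ and $O_L$ have the noisy right and left products as columns. Let $\mathcal T$ be the event
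\[
\|X\|_2,\|Y\|_2\le1.04\sqrt D,\qquad\|O_R\|_2,\|O_L\|_2\le2,\qquad\sum_Qo_Q^2\le3\tau .
\]
The matrices $Q$ from all steps are orthonormal, and there are at most $q^2$ of them. Thus $\sum o_Q^2\le2\|S\|^2+2\theta^2\sum\zeta_Q^2/D$. Since $q\le D$ and $\theta q\le\tau$, the two standard facts give $\PP(\mathcal T^c)\le\frac12\exp(-N)$.

Next we remove the scalars. Let $\PP_0$ be the experiment in which each $o_Q$ is replaced by an independent centered Gaussian of variance $1/\tau$. On $\mathcal T$,
\begin{equation}\label{eq:ratio}
\frac{d\PP}{d\PP_0}\le\prod_Q\frac{\sqrt N}{\theta}\exp\Big(\frac{\tau o_Q^2}2\Big)\le N^{q^2}\exp\Big(\frac{3\tau^2}2\Big)\le\exp(3\tau^2\log^3N).
\end{equation}
It now suffices to show that the event in (b), intersected with $\mathcal T$, has $\PP_0$-probability at most $2\exp(-c\tau^2\sqrt N)$.

Under $\PP_0$, each informative observation is a linear function of just one of $X$ and $Y$, with coefficients known from the past, and with independent Gaussian noise or no noise. For example, $Sv=X\gamma_t/\sqrt D$. Given the past, $X$ and $Y$ are therefore independent Gaussians with covariances at most the identity, and their conditional means are those for a fixed design. Let $U$ collect the left query vectors so far, and let $\Gamma_L$ and $\Gamma_R$ collect the vectors $\gamma_l$ of the left and right queries. Gaussian regression gives the conditional mean of $X$:
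\[
\hat X/\sqrt D=U\Gamma_L^\top+(I-UU^\top)\,O_R\,(\Gamma_R^\top\Gamma_R+\theta^2I)^{-1}\Gamma_R^\top .
\]
Set $\gamma_l=0$ for scalar queries, and define the potential $\Sigma_t=N^{-1/2}I_\tau+\sum_{l\le t}\gamma_l\gamma_l^\top$. The two terms of $\hat X$ have orthogonal ranges. So on $\mathcal T$, after any number $t$ of steps,
\begin{equation}\label{eq:mean}
\hat X^\top\hat X/D\preceq\Gamma_L\Gamma_L^\top+4\theta^{-4}\Gamma_R\Gamma_R^\top\preceq4\theta^{-4}\Sigma_t .
\end{equation}
The same final bound holds for the conditional mean of $Y$.

For a left query, write $\gamma_t=(\hat X^\top u+\eta_t)/\sqrt D$, where $\hat X$ is the mean before step $t$. Define $\eta_t$ symmetrically for a right query, and let $\eta_t=0$ otherwise. By \eqref{eq:mean}, on $\mathcal T$,
\[
\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=1+\gamma_t^\top\Sigma_{t-1}^{-1}\gamma_t\le1+8\theta^{-4}+\frac{2\|\eta_t\|^2}{\tau\sqrt N}.
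\]
Each $\eta_t$ is conditionally a centered Gaussian with covariance at most $I_\tau$, so $\E_0\exp(\frac14\sum_t\|\eta_t\|^2)\le2^{q\tau/2}$. Hence $\sum_t\|\eta_t\|^2\le q\tau\sqrt N$, except with $\PP_0$-probability $\exp(-\tau^2\sqrt N/8)$. When this bound and $\mathcal T$ hold, concavity of the logarithm gives
\[
\log\det(\sqrt N\,\Sigma_q)\le q\log(3+8\theta^{-4})\le5q\log\log N .
\]
All eigenvalues of $\sqrt N\Sigma_q$ are at least $1$. So the number $j$ of eigenvalues of $\Sigma_q$ above $N^{-1/4}$ satisfies $j\le20q\log\log N/\log N\le10^{-4}\tau$.

Let $\Pi$ project onto the remaining eigenvectors, and let $\hat X$ be the final conditional mean. Then
\[
\ip SW=\frac{\ip{X(I-\Pi)Y^\top}{W}}D+\frac{\ip{\hat X\Pi}{WY}}D+\frac{\ip{(X-\hat X)\Pi}{WY}}D .
\]
Suppose that $\mathcal T$ holds and $W$ is tame, so that $\|WY\|\le\|Y\|_2\|W\|_{(\tau)}\le4\sqrt{\tau D}$. The first term is at most $1.1\sqrt j\,\|W\|_{(j)}\le0.04\tau$. By \eqref{eq:mean}, the second is at most $8\theta^{-2}N^{-1/8}\tau\le0.1\tau$. Given $Y$ and the observations, the third is a centered Gaussian with variance at most $\|WY\|^2/D^2$. The $\PP_0$-probability that it exceeds $0.1\tau$ while $\|WY\|\le4\sqrt{\tau D}$ is at most $\exp(-N\tau^2/3200)$. Outside these two exceptional events, $\ip SW<\tau/4$. Together with \eqref{eq:ratio}, this proves (b).
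\end{proof}

\noindent\emph{Step 2: The loss.}
By translation, take $\w_0=0$. Draw independent copies $(S_j,B_j,A_j)$, $1\le j\le N$, of the matrices above, and independent uniform unit vectors $u_j\in\R^{N^{21}}$. The loss depends on $W\in\R^{D\times D}$ and on $v=(v_1,\dots,v_N)$ with $v_j\in\R^{N^{21}}$. The model $\w$ stores $W$ in its top left block and the vector $N\sqrt\tau\,v$ in column $D+1$. Its other entries are ignored. Define
\[
s_j=\frac{\ip{S_j}W}\tau,\qquad b_j=\frac{\ip{B_j}W}\tau,\qquad x_j=\ip{u_j}{\rho(v_j)},\qquad\rho(y)=\frac y{\sqrt{1+\|y\|^2/N^{10}}}.
\]
The map $\rho$ is $1$-Lipschitz, has second derivative bounded by $C$, and satisfies $\|\rho\|\le N^5$.

Fix three smooth nondecreasing functions on $\R$, the first two independent of $N$:
\begin{itemize}
\item $\Psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
\item $\Phi$ vanishes on $[-\frac14,\frac14]$, has slope $1$ on $(-\infty,-\frac12]\cup[\frac12,1]$, and is constant on $[2,\infty)$.
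\item $h$ is the identity on $[-2N,2N]$, and $|h|\le CN$, $h'\le1$, $|h''|\le C/N$.
\end{itemize}
Put $\varepsilon=N^{-3}$ and $\phi(W)=1-\Psi(\dist(W,\mathbb B)^2/\tau)$. Define weights, rewards and gates by
\begin{gather*}
\omega_j=\Psi(x_j)\prod_{i>j}\big(1-\Psi(x_i)\big),\qquad R_j=10j+h(s_j+b_j),\\
g_0=1,\qquad g_j=\phi(W)\Big[\Psi(2s_j)+\sum_{i\le j}\Psi\Big(\frac{|b_i|}{j+1-i}\Big)\Big]\quad(1\le j<N).
\end{gather*}
The loss is
\[
f=\frac12\|W\|^2+\frac{\tau\varepsilon}{16}\|v\|^2-\tau F,\qquad F=\sum_{j=1}^N\big[\omega_jR_j+\Phi(x_j)+\varepsilon g_{j-1}\arctan x_j\big].
\]
Informally, in stage $j$ the gradient in $W$ is $W-A_j$. The next direction $u_{j+1}$ appears once $W$ correlates with $S_j$. A protocol might also correlate $W$ with the noise $B_i$, so that an old reward exceeds the new one and creates a stationary point. The terms in $|b_i|$ prevent this by opening further gates.

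Assume in the rest of this step and in Step 3 that all $N$ triples are regular. Since $\sum_j\omega_j\le1$, we have $F\le CN$. As $f(0)=0$,
\begin{equation}\label{eq:range}
f(0)-\inf f\le CN\tau .
\end{equation}

To check smoothness, put $\tilde W=W/\sqrt\tau$. The Lipschitz constant of $\nabla f$ equals that of the gradient of $f/\tau$ in the variables $(\tilde W,Nv)$. The squared distance to a closed convex set has a $2$-Lipschitz gradient. So $\nabla F$ is locally Lipschitz, and it is enough to bound second derivatives almost everywhere.
\begin{itemize}
\item In $\tilde W$, the linear forms $s_j,b_j$ have gradients of norm $O(\sqrt N)$, and the first two derivatives of $\phi$ are $O(1)$. Thus $R_j$ and its first two derivatives are $O(N)$, $O(\sqrt N)$ and $O(1)$. For $g_j$ the bounds are $O(N)$, $O(N^{3/2})$ and $O(N^2)$. Hence $\nabla^2_{\tilde W\tilde W}F$ has operator norm $O(1+\varepsilon N^3)=O(1)$.
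\item The sum $\sum_j\omega_jR_j$ is affine in each $\Psi(x_i)$, and it is a convex combination of $0,R_1,\dots,R_N$ whenever these variables lie in $[0,1]$. The same holds for $\sum_j\omega_j\nabla R_j$. Writing $\partial_j=\partial/\partial x_j$, we get $|\partial_jF|\le CN$, $|\partial_i\partial_jF|\le CN$ and $\|\partial_j\nabla_{\tilde W}F\|\le C\sqrt N$. Hence $\nabla^2_{v\tilde W}F$ and $\nabla_{vv}^2F$ have operator norms $O(N)$ and $O(N^2)$.
\end{itemize}
After the change from $v$ to $Nv$, all blocks are $O(1)$. Therefore $\nabla f$ is $C$-Lipschitz.

\medskip
\noindent\emph{Step 3: The gradient is large before the last stage.}
We claim that
\begin{equation}\label{eq:large}
x_N\le\tfrac12\quad\Longrightarrow\quad\|\nabla f(\w)\|_{(r)}>\sqrt r/100 .
\end{equation}
Suppose that $x_N\le\frac12$ and $\|\nabla f(\w)\|_{(r)}\le\sqrt r/100$. The same bound then holds for every submatrix of the gradient.

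First, no index $j$ satisfies
\begin{equation}\label{eq:push}
x_j\le1\quad\text{and}\quad\partial_jF\ge\varepsilon/2 .
\end{equation}
Indeed, assume \eqref{eq:push} and consider $\nabla_{v_j}f/\tau=\frac\varepsilon8v_j-(\partial_jF)\nabla\rho(v_j)u_j$. If $\|v_j\|\ge N^5/10$, its norm is at least $N^2/80-CN\ge\varepsilon/4$. Otherwise $\nabla\rho(v_j)\succeq0.9I$ and $\ip{u_j}{v_j}\le1.01$, so its component along $-u_j$ is at least $0.45\varepsilon-0.13\varepsilon\ge\varepsilon/4$. In both cases, column $D+1$ of $\nabla f(\w)$ has norm at least $\tau\varepsilon/(4N\sqrt\tau)=\sqrt r/4$, a contradiction.

Next we locate $W$. Put $\bar A=\sum_j\omega_jh'(s_j+b_j)A_j$, so that $\|\bar A\|_2\le1.2$. The gradient of $\dist(W,\mathbb B)^2$ is $2(W-W')$ with $W'\in\mathbb B$. Differentiating the gates therefore gives
\[
\nabla_Wf=(1+\beta)W-\bar A+E,\qquad|\beta|+\|E\|_2\le C\varepsilon N^2=C/N .
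\]
The top $r$ SVD terms of $\nabla_Wf$ have total Frobenius norm at most $\sqrt r/100$, and the rest has spectral norm at most $1/100$. Hence
\begin{equation}\label{eq:W}
W=\bar A+E_1+E_2,\qquad\|E_1\|_2\le0.02,\qquad\|E_2\|\le\sqrt r .
\end{equation}
It follows that $\phi(W)=1$, and that $|s_i|\le1.1\cdot1.22+1.1\sqrt{r/\tau}\le2$ for all $i$.

Let $J<N$ be the largest index with $x_J>\frac12$, or $0$ if there is none. Since $x_{J+1}\le\frac12$,
\[
\partial_{J+1}F=\Phi'(x_{J+1})+\frac{\varepsilon g_J}{1+x_{J+1}^2}.
\]
If $g_J\ge1$, then $J+1$ satisfies \eqref{eq:push}. So $g_J<1$, which implies
\begin{equation}\label{eq:closed}
J\ge1,\qquad s_J<\tfrac12,\qquad|b_i|<J+1-i\quad(i\le J).
\end{equation}
Thus $h$ acts as the identity in $R_1,\dots,R_J$. We get $R_J\ge10J-3$, and $R_i\le9i+J+3\le10J-6$ for $i<J$. At this point $\sum_j\omega_jR_j=\Psi(x_J)R_J+(1-\Psi(x_J))\bar R$, where $\bar R$ is a convex combination of $0,R_1,\dots,R_{J-1}$ that does not depend on $x_J$. Hence $\partial_JF\ge\Phi'(x_J)$. Since $J$ does not satisfy \eqref{eq:push}, we must have $x_J>1$. Then $\omega_J=1$ and $\bar A=A_J$, and \eqref{eq:W} gives
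\[
s_J\ge0.81-1.1\,(0.1+0.02)-1.1\sqrt{r/\tau}>\tfrac12 .
\]
This contradicts \eqref{eq:closed} and proves \eqref{eq:large}.

\medskip
\noindent\emph{Step 4: The last stage is not reached.}
Suppose that $H<(N-1)n_0$. Treat the output as the model of round $H+1$, and group the rounds into epochs $1,\dots,N-1$ of length $n_0$. Define $f_j$ from $f$ by deleting the summands of $F$ with index above $j$, and the factors with index above $j$ in the weights. Call a model \emph{$j$-safe} if $|x_i|\le\frac14$ for all $i>j$ and $g_i=0$ for all $j\le i<N$. A nonnegative differentiable function has zero gradient at its zeros. Hence $\nabla f=\nabla f_j$ at every $j$-safe model.

Consider the auxiliary run in which epoch $j$ is answered with $\nabla f_j$. If every model named in each epoch $j$ of this run is $j$-safe, then by induction over the rounds it coincides with the true run. We bound the probability that this fails.

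The function $f_j$ does not depend on $u_i$ or on the $i$th triple for $i>j$. It depends on the $j$th triple only through $A_j$. Its gradient in $W$ is a linear combination of $W$, the projection of $W$ onto $\mathbb B$, the matrix $A_j$, and the matrices $S_i,B_i$ with $i<j$. The coefficients, and the gradient in $v$, depend on the triples only through the inner products of $A_j,S_i,B_i$ with $W$. Regard everything except one triple as private randomness. A round of epoch $j$ can then be simulated with $2r+1\le3r$ queries to $A_j$. For $i\le j$, it can be simulated with $3r$ queries to $A_i$ if $X_i$ and $Y_i$ are known.

Fix a round of epoch $j$ in the auxiliary run. For $i>j$, its model is independent of $u_i$, so Chebyshev's inequality gives $\PP(|x_i|>\frac14)\le16N^{10}/N^{21}$. Now let $j\le l<N$. If $W$ is not tame, then $g_l=0$. The model was computed with at most $q_0$ queries to $A_l$. For each $i\le l$, it was computed with at most $(l+1-i)q_0$ queries to $A_i$, given $X_i$ and $Y_i$. By Lemma~\ref{le:plant}, outside an event of probability $N\exp(-N)$, a tame $W$ has
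\[
s_l\le\tfrac14,\qquad|b_i|\le\frac{15\theta q_0}{\tau}(l+1-i)\le\frac{l+1-i}2\quad(i\le l),
\]
and again $g_l=0$. A union bound over the rounds and indices bounds the failure probability by $N^2n_0\big(16N^{-11}+N\exp(-N)\big)$, which tends to zero as $N$ grows.

Thus, with probability at least $1/2$, all triples are regular and the true output has $x_N\le\frac14$. By averaging, there is a fixed regular instance on which the output has $x_N\le\frac14$ with probability at least $1/2$. On this instance, \eqref{eq:large} gives $\E\|\nabla f(\hat\w)\|_{(r)}^2\ge cr$.

\medskip
\noindent\emph{Step 5: Scaling.}
Let $C_0$ bound both the Lipschitz constant of $\nabla f$ and the constant in \eqref{eq:range}. Put $a=\Delta/(C_0N\tau)$ and $\lambda^2=aC_0/L$. The loss $af(\w/\lambda)$ satisfies Assumption~\ref{as:smooth}, and a protocol for it is a protocol for $f$. Step 4 gives the lower bound $cra^2/\lambda^2\ge cL\Delta/N^9$.

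Choose the least $N>N_0$ with $(N-1)n_0>H$. Then $N^9\ell(N)\le CH$. Also $H\le N^{10}$, so $\ell(H)\le C\ell(N)$. Therefore $N^{-9}\ge c\,\ell(H)/H$. The construction fits in the model because $D+1\le CrH$ and $N^{22}\le CH^3$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:rank}}\label{ap:rank}
A step that respects the rank budget may be unable to use the whole Krylov space. We therefore need a bound for truncations of $GP$. It follows the usual analysis of randomized subspace iteration \cite{hmt}.

\begin{lemma}\label{le:power}
For every fixed $G$ and every $i\le r$, we have $\|G\|_{(i)}^2\le2\,\E\|GP\|_{(i)}^2+4^{-q}\|G\|^2$.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{le:krylov}. If $\Rank(G)\le r$, then $GP=G$ almost surely, so assume otherwise. For $j\le r$, project $g_j$ orthogonally to the other vectors among $g_1,\dots,g_r$, and divide the result by its squared norm to get $z_j$. That squared norm is $\chi^2_{2r+1}$, so $\E\|z_j\|^2=1/(2r-1)\le1/r$. By \eqref{eq:member},
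\[
x_j=v_j+\sum_{l>r}(\lambda_l/\lambda_j)^{q+1/2}\ip{g_l}{z_j}v_l\in\mathcal K .
\]
Let $\Pi_s$ project onto the eigenvectors of $G^\top G$ with eigenvalue below $s$. Then $\E\|\Pi_{\lambda_j/2}x_j\|^2\le4^{-q}\|G\|^2/(r\lambda_j)$.

Let $P'$ project onto the span of $x_1,\dots,x_i$. Any subset of the $x_j$ has Gram matrix at least $I$, so the projector onto its span is at most the corresponding sum of the $x_jx_j^\top$. Apply this to the subset with $\lambda_j\ge2s$:
\[
\tr\big((I-\Pi_s)P'\big)\ge\sum_{j\le i:\ \lambda_j\ge2s}\big(1-\|\Pi_{\lambda_j/2}x_j\|^2\big).
\]
Integrating over $s>0$ gives
\[
\|GP\|^2_{(i)}\ge\tr(G^\top GP')\ge\sum_{j\le i}\frac{\lambda_j}2\big(1-\|\Pi_{\lambda_j/2}x_j\|^2\big).
\]
Taking expectations completes the proof.
\end{proof}

The first candidate lies in the column space of $\w$, and the second in its row space. Each remaining candidate adds a matrix of rank at most $i$ to $\w-\w^{(i)}$, whose rank is at most $\bar r-i$. So all iterates respect the budget.

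Fix a phase and condition on $\w$ and $G$. Let $\bar\psi$ be the expected gain of the chosen candidate, and put $\nu=4^{-q}\|G\|^2$. The first two candidates have gains $\|\hat G_{\mathrm a}\|^2$ and $\|\hat G_{\mathrm b}\|^2$. The chosen gain is therefore nonnegative, and Lemma~\ref{le:power} gives
\begin{equation}\label{eq:tangent}
\|G_{\mathrm a}\|_{(r)}^2\le2\bar\psi+\nu,\qquad\|G_{\mathrm b}\|_{(r)}^2\le2\bar\psi+\nu .
\end{equation}
The candidate with index $i$ has gain
\[
\|\hat G_{\mathrm c}\|_{(i)}^2+4L\ip{G_{\mathrm a}}{\w^{(i)}}-4L^2\|\w^{(i)}\|^2\ge\|\hat G_{\mathrm c}\|^2_{(i)}-\|G_{\mathrm a}\|_{(r)}^2-8L^2\|\w^{(i)}\|^2 .
\]
By Lemma~\ref{le:power} and \eqref{eq:tangent}, for every $0\le i\le\min\{r,\bar r\}$,
\begin{equation}\label{eq:normal}
\|G_{\mathrm c}\|_{(i)}^2-16L^2\|\w^{(i)}\|^2\le6\bar\psi+3\nu .
\end{equation}

Let $\z$ be feasible in the definition of $\mathcal G(\w)$, and write $\nabla f(\w)=G_{\mathrm a}+G_{\mathrm b}+G_{\mathrm c}-\xi$. The objective in that definition is the sum of the four terms $-32L\ip Q{\z}-64L^2\|\z\|^2$ with $Q=G_{\mathrm a},G_{\mathrm b},G_{\mathrm c},-\xi$. Each is at most $4\|Q\|_{(r)}^2$.

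For $G_{\mathrm c}$ we need a better bound. Let $\Pi$ project onto the row space of $\z(I-\Pi_V)$, and put $E=-G_{\mathrm c}\Pi/(4L)$. The term for $G_{\mathrm c}$ equals $64L^2(\|E\|^2-\|E-\z\|^2)$. The matrix $E$ has rank at most $r$, and its row and column spaces are orthogonal to those of $\w$. Since $\Rank(\w+\z)\le\bar r$, the Eckart--Young theorem gives $\|E-\z\|^2\ge\|\w+E\|^2-\|\w+E\|_{(\bar r)}^2$. Hence
\[
\|E\|^2-\|E-\z\|^2\le\|\w+E\|^2_{(\bar r)}-\|\w\|^2=\max_{0\le i\le\min\{r,\bar r\}}\big(\|E\|_{(i)}^2-\|\w^{(i)}\|^2\big).
\]
By \eqref{eq:normal}, the term for $G_{\mathrm c}$ is at most $4(6\bar\psi+3\nu)$. Together with \eqref{eq:tangent}, this yields
\[
\mathcal G(\w)\le40\bar\psi+20\cdot4^{-q}\|G\|^2+4\|\xi\|^2 .
\]

The bounds \eqref{eq:budget} hold for any steps with nonnegative gain. For $M\ge1$, averaging over the phases and using $4^q\ge H\ge M$ gives $\E\,\mathcal G(\hat\w)\le240L\Delta'/M+4\varsigma^2$. For $M=0$, we use $\mathcal G(\w_0)\le\|\nabla f(\w_0)\|^2\le2L\Delta$. The choice of $M$ proves the theorem as in Appendix~\ref{ap:upper}.\hfill$\square$

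\end{document}
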